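# Optimal critical scaling in hidden state inference with moving observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far the error in inferring the hidden trajectories of a linear Langevin network can be reduced by designing the observations. The hidden couplings are Gaussian with symmetry $-1<\eta<1$, the sensor gain is fixed, and the limit of infinite network size is taken first. For $\alpha\ll1$ static random sensors per hidden node, Bravi and Sollich found an error of order $\alpha^{-1/4}$ at the stability threshold. We allow each sensor to be moved after a dwell time $T$, taken to be a power of $\alpha$, and determine the smallest error over all schedules. Our upper and lower bounds agree up to constants, except for a logarithmic factor at $T=\alpha^{-1/4}$. For longer dwell times the exponent $1/4$ cannot be improved. For shorter ones the optimal error falls as $(T/\alpha)^{1/5}$ until it reaches a floor. The floor is $\alpha^{-1/6}$ for sensors that are sparse or are chosen without knowledge of the couplings, and $\alpha^{-1/9}$ for unrestricted sensors. For rapidly scanned sparse sensors we also find the exact optimum.

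*Keywords: Inference, Critical Scaling, Sensor Scheduling, Kalman Smoother, Random Matrices*

## 1. Introduction

When only a few variables of a large dynamical system can be recorded at once, the accuracy with which the others can be reconstructed depends on what is recorded, and when. Bravi and Sollich [1], building on [2, 3], analysed this accuracy for a linear network with random couplings. Their observed nodes are attached to the hidden ones at random and for all time. At the stability threshold of a non-equilibrium network, they found that both the inference error and the posterior relaxation time diverge as $\alpha^{-1/4}$, where $\alpha$ is the number of observed nodes per hidden node. They proposed using such laws in experimental design, to find the smallest $\alpha$ that achieves a given precision. For a large target error $E$ this gives $\alpha\sim E^{-4}$.

Here we determine how far that requirement can be lowered. We keep the hidden dynamics, the number of sensors and their gain. The sensors may now be aimed using full knowledge of the couplings, and they may be moved, as in a scanning measurement. Aiming alone gains at most a constant factor. With sufficiently fast motion the requirement drops to $\alpha\sim E^{-6}$, and with both motion and aiming to $\alpha\sim E^{-9}$. No schedule does better. Motion starts to change the exponent when the dwell time falls below the relaxation time of [1], which thus acquires an operational meaning.

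Scheduling has been studied extensively in control theory. There are lower bounds for static sensor sets [4], covariance bounds for randomly chosen sensors [5, 6], and results on the benefits of sparse time-varying actuation and sampling [7–9]. Closest to our setting is the work of Le Ny, Feron and Dahleh [10], who obtain a convex lower bound for continuous-time filter scheduling and approach it by arbitrarily fast switching. A bound of that kind sees only the time average of a schedule. It therefore cannot distinguish slow motion from fast, a distinction which changes the exponent here. To our knowledge, neither matching bounds at finite dwell time nor the exponents $1/5$, $1/6$ and $1/9$ have been obtained before for these networks.

Section 2 defines the model, states the two theorems and relates them to earlier results. Section 3.1 describes the slow modes near the threshold. We prove the lower bounds in section 3.2, construct matching schedules in section 3.3, and solve the limit of fast scanning in section 3.4. Two technical lemmas are proved in the appendices.

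## 2. Linear dynamics with scheduled observations

### 2.1. Set up

There are $N$ hidden variables $x(t)\in\mathbb R^N$ and $m=\lfloor\alpha N\rfloor$ sensors, with

$$\partial_t x=-\lambda x+Jx+\xi(t),\qquad \partial_t y_a=\sigma\,k_a(t)^{\mathsf T}x+\xi_a(t),\qquad |k_a(t)|\le1. \tag{2.1}$$

All noises are independent, white and of unit intensity, and $x$ is stationary. The real matrix $J$ is centred Gaussian, with

$$\mathbb E\,J_{ij}J_{kl}=(\delta_{ik}\delta_{jl}+\eta\,\delta_{il}\delta_{jk})/N,\qquad -1<\eta<1 .$$

Its law is invariant under orthogonal conjugation. We write $\lambda=1+\eta+\delta$, where $0<\delta\le1$ is the distance from the stability threshold.

The model of [1], in units $j=\sigma_{\rm b}=1$, has constant Gaussian vectors $k_a$ of asymptotically unit length. It also contains drift terms linear in the observed variables. These are known from the data and do not enter the posterior covariance.

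A *schedule with dwell time $T$* is a family of piecewise constant functions $k_a(t)$, chosen before the data are taken, each of which holds every value for a time at least $T$. Sensors need not move together, and they need not move at all. We take schedules to be periodic, with an arbitrary period $L\ge T$ that may depend on $N$ and $J$. Two restricted classes are of interest.

* A schedule is *sparse* if every $k_a(t)$ has at most $s_N$ nonzero entries. Here $1\le s_N=o(N)$ is any fixed sequence. A sparse schedule may depend on $J$.
* A schedule is *blind* if it is independent of $J$.

The prior precision of the hidden trajectory is the operator $M=(\partial_t+\lambda-J)^*(\partial_t+\lambda-J)$. Conditioning on the whole observed record adds to it the multiplication operator $Q(t)=\sigma^2\sum_ak_a(t)k_a(t)^{\mathsf T}$. The inference error is the equal-time posterior variance, averaged over nodes and time:

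$$E=\frac1{NL}\int_0^L\operatorname{Tr}G(t,t)\,dt,\qquad G=(M+Q)^{-1}. \tag{2.2}$$

For static sensors this is the quantity $C(0)$ of [1]. Discarding data can only increase the error. Our lower bounds therefore also apply to causal filtering, and to experiments of finite duration, whose schedules can be repeated periodically.

We evaluate (2.2) by Floquet decomposition. Let $\mathcal K_\nu$ be the space of $\mathbb C^N$-valued functions with $x(t+L)=e^{{\rm i}\nu L}x(t)$, with the $L^2$ norm over one period. Then

$$E=\Big\langle\frac1{NL}\operatorname{Tr}_{\mathcal K_\nu}(M+Q)^{-1}\Big\rangle_\nu , \tag{2.3}$$

where $\nu$ is uniform on $[0,2\pi/L)$. The frequencies in $\mathcal K_\nu$ are $\omega\in\nu+(2\pi/L)\mathbb Z$, and the average over $\nu$ turns $L^{-1}\sum_\omega$ into $\int d\omega/2\pi$. At frequency $\omega$, $M$ acts as $H_z^*H_z$, where

$$z=\lambda+{\rm i}\omega,\qquad H_z=z-J .$$

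The prior power spectrum is $S_z=(H_z^*H_z)^{-1}$. For $N\times N$ matrices we write $\operatorname{tr}=N^{-1}\operatorname{Tr}$.

### 2.2. Thermodynamic limit

We let $N\to\infty$ with all other parameters fixed. "With high probability" refers to this limit, and $o(1)$ denotes a term that tends to zero in probability. For given $J$ and $T$, let $E_{\rm all}$ be the infimum of $E$ over all schedules, and $E_{\rm sp}$ the infimum over sparse ones.

**Theorem 1.** *Fix $-1<\eta<1$, $\sigma>0$ and $\theta\in\mathbb R$. Let $T=\alpha^{-\theta}$ and*

$$\chi_{\rm all}=\max\Big\{\frac19,\ \min\Big\{\frac{1+\theta}5,\frac14\Big\}\Big\},\qquad \chi_{\rm sp}=\max\Big\{\frac16,\ \min\Big\{\frac{1+\theta}5,\frac14\Big\}\Big\}.$$

*There are $c,C,\alpha_0>0$, depending only on $\eta,\sigma,\theta$, with the following property. For each $0<\alpha\le\alpha_0$ and $0<\delta\le1$, with high probability,*

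$$c\min\{\delta^{-1/2},\alpha^{-\chi_\bullet}\}\le E_\bullet\le C\min\{\delta^{-1/2},\alpha^{-\chi_\bullet}\},\qquad \bullet={\rm all},\ {\rm sp}, \tag{2.4}$$

*except that for $\theta=1/4$ the lower bound has $\alpha^{-1/4}[\ln(1/\alpha)]^{-1/5}$ in place of $\alpha^{-1/4}$.*

*The lower bound for $E_{\rm sp}$ also holds for every sequence of blind schedules. The upper bound for $E_{\rm sp}$ is attained by a blind schedule in which each sensor reads one node at a time.*

The constants do not depend on $\delta$. As $\delta\to0$, the optimal error therefore has the following order.

| Dwell time $T=\alpha^{-\theta}$ | Sparse or blind | Unrestricted |
|---|---|---|
| $\theta>1/4$, or static | $\alpha^{-1/4}$ | $\alpha^{-1/4}$ |
| $-1/6\le\theta<1/4$ | $(T/\alpha)^{1/5}$ | $(T/\alpha)^{1/5}$ |
| $-4/9\le\theta\le-1/6$ | $\alpha^{-1/6}$ | $(T/\alpha)^{1/5}$ |
| $\theta\le-4/9$ | $\alpha^{-1/6}$ | $\alpha^{-1/9}$ |

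For fast sparse sensors the optimum can be found exactly, and $\alpha$ need not be small.

**Theorem 2.** *Fix $-1<\eta<1$, $\sigma>0$ and $\alpha,\delta\in(0,1]$, and put $\beta=\alpha\sigma^2$. The limit $\mathcal C(\omega)=\lim_N\operatorname{tr}(H_z^*H_z+\beta)^{-1}$ satisfies*

$$\frac1{\mathcal C(1+\mathcal C)}=\beta+\frac{\lambda^2}{[1+(1+\eta)\mathcal C]^2}+\frac{\omega^2}{[1+(1-\eta)\mathcal C]^2}. \tag{2.5}$$

*Let $E_*=\int\mathcal C\,d\omega/2\pi$. For every dwell time, $E_{\rm sp}\ge E_*-o(1)$, and the same bound holds for every sequence of blind schedules. Scanning the nodes cyclically with a small dwell time $T$ gives $E\le(1+O(T))E_*+o(1)$, with a constant independent of $N$. Moreover,*

$$\lim_{\delta\to0}E_*\sim\frac{\Gamma(1/6)}{4\sqrt\pi\,\Gamma(2/3)}\,\frac{(1-\eta)^{5/3}}{(1+\eta)^{2/3}}\;\beta^{-1/6}\qquad(\beta\to0). \tag{2.6}$$

### 2.3. Comparison with known results

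*Static sensors.* The first row of the table contains the exponent of [1] and shows that it is optimal. The equation for the power spectrum in [1, 3] is (2.5) with $\beta$ replaced by $\beta/(1+\sigma^2\mathcal C)$. The denominator describes the saturation of a sensor that keeps measuring a direction it has already determined. Scanning removes it. The comparison with a time-averaged schedule in Theorem 2 follows the idea of [10].

*No observations.* The bound $\delta^{-1/2}$ in (2.4) is the order of the prior variance; compare the critical decay laws of [11]. For $\eta=0$, Feng [12] showed that this variance is carried by order $N\delta^{3/2}$ principal components of variance $\delta^{-2}$. These scales also underlie the exponent $1/9$. Capturing most of the prior variance is not sufficient for our purpose, because the remainder may diverge as $\delta\to0$. Lemma 3 below gives the control that is needed, uniformly in $\delta$.

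## 3. Critical regions

### 3.1. Critical scaling

Constants implied by $\lesssim$ and $\asymp$ depend only on $\eta$ in Lemmas 1 and 3, and may also depend on $\sigma$ and $\theta$ elsewhere. We introduce a scale $d\in(0,1]$, which plays the role of an effective distance from the threshold, and set

$$u=d^3,\qquad P_z=u\,(H_z^*H_z+u)^{-1},\qquad X=\int_{\sqrt d}^{2\sqrt d}S_{\lambda+{\rm i}\omega}\,\frac{d\omega}{2\pi}.$$

Thus $P_z$ is a smoothed projection on the slow modes at one frequency, and $X$ is the prior covariance in one frequency band.

**Lemma 1.** *There is $\kappa=\kappa(\eta)\in(0,1/2]$ with the following property. Fix $\delta\in(0,2]$ and $d\in(0,1]$. With high probability $J-\lambda$ is stable and, for all real $\omega$:*

(a) *$\operatorname{tr}S_z\asymp(\delta+\omega^2)^{-1}$ and $\|S_z\|\lesssim(\delta+\omega^2)^{-3}+(\delta+\omega^2)^{-1}$;*

(b) *$\|X\|\lesssim d^{-2}$, provided $\delta\le d$;*

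(c) *$\|P_z-P_{z+2\kappa d}\|\le1/4$;*

(d) *$\operatorname{tr}(H_z^*H_z+u)^{-1}\lesssim(d+\omega^2)^{-1}$.*

The proof is in Appendix A. For $\eta=0$, the norm bound in (a) goes back to [13], and (b) is close to the covariance norm bound of [12]. The key estimate is (c). Ordinary perturbation theory would allow a shift of $z$ only of order $d^{3/2}$. The larger shift is possible because left and right slow modes are nearly orthogonal. Related overlap estimates for matrices with independent entries appear in [14].

The following heuristic picture explains the exponents; the proofs do not rely on it. An error $d^{-1/2}$ is carried by $Nd^{5/2}$ modes per unit time, each of variance $d^{-3}$, at frequencies up to $d^{1/2}$. One sensor resolves about $d^{1/2}+1/T$ modes per unit time. So we need $\alpha(d^{1/2}+1/T)\gtrsim d^{5/2}$, which gives $1/4$ and $1/5$. Each mode must also receive a precision $d^3$. Supplying this in all directions needs $\alpha\gtrsim d^3$, which gives $1/6$. Supplying it in only $Nd^{3/2}$ directions needs $\alpha\gtrsim d^{9/2}$, which gives $1/9$.

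Sparse and blind sensors cannot single out those directions. For a matrix $Y$, write

$$\Lambda(Y)=\frac1{mL}\sum_a\int_0^Lk_a(t)^{\mathsf T}Yk_a(t)\,dt .$$

**Lemma 2.** *Let $Y=Y(J)\ge0$ satisfy $Y(OJO^{\mathsf T})=OY(J)O^{\mathsf T}$ for orthogonal $O$. Suppose that, with high probability, $\|Y\|$ is bounded independently of $N$. Then $\Lambda(Y)\le\operatorname{tr}Y+o(1)$, uniformly over sparse schedules, and also for every sequence of blind schedules.*

*Proof.* Condition on the norm bound, which preserves orthogonal invariance. For a fixed unit vector $k$, concentration on the sphere [15] gives

$$\mathbb P\big(|k^{\mathsf T}Yk-\operatorname{tr}Y|>t\big)\le2e^{-c'Nt^2},$$

with $c'>0$ independent of $N$. Hence $\mathbb E(k^{\mathsf T}Yk-\operatorname{tr}Y)_+=O(N^{-1/2})$ whenever $|k|\le1$. Averaging over sensors and time proves the blind case.

For the sparse case, take a $1/4$-net of the unit sphere in each coordinate subspace of dimension $s_N$. This needs at most $\binom N{s_N}9^{s_N}=e^{o(N)}$ points in total. The supremum of $|k^{\mathsf T}(Y-\operatorname{tr}Y)k|$ on each sphere is at most twice its maximum on the net. A union bound completes the proof. ∎

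### 3.2. Lower bounds for $\alpha\to0$

We look for slow trajectories that a given schedule barely detects. They are band-limited, and the reading of each sensor vanishes to high order at regularly spaced times. The resulting inequality is deterministic.

**Proposition 1.** *Let $J-\lambda$ be stable, let $w=\sqrt d$, and put $s=\max_{w\le\omega\le2w}\|S_z\|$. For every schedule with dwell time $T$ and every integer $r\ge0$,*

$$E\ge\operatorname{tr}X-\alpha s\Big[\frac rT+\sigma^2q_r^2\,\Lambda(X)\Big],\qquad q_r=\frac{(4wT)^r}{r!}. \tag{3.1}$$

*Proof.* For each sensor, divide the circle $\mathbb R/L\mathbb Z$ into at most $L/T$ arcs, of lengths between $T$ and $2T$, on which $k_a$ is constant. Let $\mathcal V\subset\mathcal K_\nu$ be the finite-dimensional space of functions with frequencies in $[w,2w]$. Let $\mathcal V'$ consist of those $x\in\mathcal V$ for which, for every $a$,

$$k_a^{\mathsf T}x=k_a^{\mathsf T}x'=\dots=k_a^{\mathsf T}x^{(r-1)}=0$$

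at the start of each arc of sensor $a$. Its codimension in $\mathcal V$ is at most $mrL/T$.

Choose a basis $x_1,\dots,x_p$ of $\mathcal V'$ that is orthonormal for the form $\langle x,Mx\rangle$, and extend it to such a basis of $\mathcal V$. The sum of $x_ix_i^*$ over the full basis is the restriction of $M^{-1}$ to $\mathcal V$. In particular $\|x_i\|^2\le s$. The operator $W=\sum_{i\le p}x_ix_i^*$ therefore satisfies

$$WMW=W,\qquad 0\le W\le s,\qquad \operatorname{Tr}W\ge\sum_{w\le\omega\le2w}\operatorname{Tr}S_z-\frac{smrL}T .$$

Expanding $(G-W)(M+Q)(G-W)\ge0$ gives

$$G\ge2W-W(M+Q)W. \tag{3.2}$$

Since $W^2\le sW$, it follows that $\operatorname{Tr}G\ge\operatorname{Tr}W-s\operatorname{Tr}QW$.

For $x\in\mathcal V'$, Taylor's formula with integral remainder and Young's convolution inequality give, on each arc,

$$\|k_a^{\mathsf T}x\|_{L^2}\le\frac{(2T)^r}{r!}\,\|k_a^{\mathsf T}x^{(r)}\|_{L^2}.$$

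Summing over the full basis, we also have, for every real $k$ and every $t$,

$$\sum_i|k^{\mathsf T}x_i^{(r)}(t)|^2=\frac1L\sum_{w\le\omega\le2w}\omega^{2r}\,k^{\mathsf T}S_zk .$$

Together these yield

$$\operatorname{Tr}QW=\sigma^2\sum_{i\le p}\sum_a\int_0^L|k_a^{\mathsf T}x_i|^2dt\le\sigma^2q_r^2\,m\sum_{w\le\omega\le2w}\Lambda(S_z).$$

Dividing by $NL$ and averaging over $\nu$ proves (3.1). ∎

*Proof of the lower bounds in Theorem 1.* For $\delta\le d\le1$, Lemma 1(a) gives $\operatorname{tr}X\asymp d^{-1/2}$ and $s\lesssim d^{-3}$. Hence $E\gtrsim d^{-1/2}$ whenever some $r$ satisfies

$$\frac{\alpha r}T+\alpha q_r^2\,\Lambda(X)\le c_0\,d^{5/2}, \tag{3.3}$$

where $c_0=c_0(\eta,\sigma)>0$. Let $\chi$ be the exponent to be proved. Take $d=\max\{\delta,A\alpha^{2\chi}\}$, choosing first the constant $A\ge1$ large and then $\alpha_0$ small.

*The floors.* Take $r=0$. Every schedule has $\Lambda(X)\le\|X\|\lesssim d^{-2}$, so (3.3) holds for $\chi=1/9$. For sparse or blind schedules, Lemma 2 gives $\Lambda(X)\lesssim d^{-1/2}$, so (3.3) holds for $\chi=1/6$.

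In the remaining cases we arrange that $q_r\le\alpha$. Since $d\ge\alpha^{1/2}$, the second term of (3.3) is then $\lesssim\alpha^3d^{-2}\le\alpha^{3/4}d^{5/2}$, which is negligible.

*The case $\theta\ge1/4$.* Take $r=\lceil4e^2wT+\ln(1/\alpha)\rceil$. Then $q_r\le(4ewT/r)^r\le e^{-r}\le\alpha$, and

$$\alpha r/T\lesssim\alpha d^{1/2}+\alpha^{1+\theta}\ln(1/\alpha).$$

So (3.3) holds, whatever the value of $\theta$, if

$$d\ge A\max\big\{\alpha^{1/2},\ [\alpha^{1+\theta}\ln(1/\alpha)]^{2/5}\big\}. \tag{3.4}$$

This settles $\theta>1/4$. For $\theta=1/4$ we instead take $d=\max\{\delta,A\alpha^{1/2}[\ln(1/\alpha)]^{2/5}\}$, which gives the stated logarithm.

*The case $\chi=(1+\theta)/5$ with $\theta<1/4$.* Here $\zeta=(\chi-\theta)/2$ is positive. If $w\ge\alpha^{\chi-\zeta}$, then (3.4) holds for small $\alpha$. Otherwise $wT\le\alpha^\zeta$, and the fixed order $r=\lceil2/\zeta\rceil$ gives $q_r\le\alpha$ for small $\alpha$. In that case $\alpha r/T=r\alpha^{5\chi}\le rA^{-5/2}d^{5/2}$, and (3.3) holds for large $A$. ∎

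### 3.3. Optimal schedules for $\alpha\to0$

We first decide where the sensors should point. Put $b=\kappa d$ and let

$$\Sigma=\int_0^\infty e^{(J-\lambda-b)t}\,e^{(J-\lambda-b)^{\mathsf T}t}\,dt$$

be the stationary covariance of the network with extra damping $b$.

**Lemma 3.** *There is $A_1=A_1(\eta)\ge1$ with the following property. Fix $0<\delta\le1$ and $d>0$ with $A_1d^{3/2}\le1$. Let $\Pi$ project on the leading $\lceil A_1d^{3/2}N\rceil$ eigenvectors of $\Sigma$. Then, with high probability,*

$$u(1-\Pi)\le\tfrac12(H_z^*H_z+u)\qquad\text{for all }\omega. \tag{3.5}$$

Equivalently, $M+u\Pi\ge\frac12(M+u)$. Measuring these few principal components is, within a factor of two, as good as measuring the whole network with the same precision per direction.

*Proof.* By Plancherel's theorem and Lemma 1(a) at distance $\delta+b$, we have $\operatorname{tr}\Sigma\lesssim d^{-1/2}$. On the range of $1-\Pi$, the eigenvalues of $\Sigma$ are therefore $\lesssim d^{-2}/A_1$. Next,

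$$H_{z+2b}^{-1}=\int_0^\infty e^{-(b+{\rm i}\omega)t}\,e^{(J-\lambda-b)t}\,dt ,$$

so the Cauchy–Schwarz inequality gives $S_{z+2b}\le\Sigma/2b$. By Lemma 1(c),

$$P_z\le\tfrac14+P_{z+2b}\le\tfrac14+uS_{z+2b}\le\tfrac14+\frac{d^2}{2\kappa}\,\Sigma .$$

For large $A_1$ this implies $(1-\Pi)P_z(1-\Pi)\le1/2$. Hence $P_z^{1/2}(1-\Pi)P_z^{1/2}\le1/2$, which is (3.5). ∎

The schedules are random. Divide a period $L=nT$ into $n$ slots of length $T$. For every slot and every sensor, draw $k$ independently from one of two laws.

* **Node law.** The vector $k$ is a uniformly chosen coordinate vector. In this case we set $\Pi=1$, so that (3.5) is trivial.
* **Principal component law.** The vector $k$ is uniform on the real unit sphere in the range of the projection $\Pi$ of Lemma 3.

In both cases $\mathbb E[kk^{\mathsf T}|J]=\Pi/\rho N$, where $\rho=\operatorname{tr}\Pi$. Let $B$ be the orthogonal projection that averages a function of time over each slot. The next lemma, proved in Appendix B, compares the random schedule with the deterministic precision $u\Pi B$.

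**Lemma 4.** *Fix $\alpha,\sigma,\delta,d,T,n$ with $n\alpha\le1/2$. Let $F>0$ be a number such that, with high probability, $\operatorname{Tr}_{\mathcal K_\nu}(M+u\Pi B)^{-1}\le NLF$ for all $\nu$. Suppose that for large $N$*

$$u\rho+5\sigma^2uTF\le\alpha\sigma^2/2 . \tag{3.6}$$

*Then, under either law, the random schedule has $E\le F+o(1)$.*

*Proof of the upper bounds in Theorem 1.* Every schedule has $E\le\int\operatorname{tr}S_z\,d\omega/2\pi\lesssim\delta^{-1/2}$. It remains to achieve $E\lesssim\alpha^{-\chi}$. We use the node law for $\chi=\chi_{\rm sp}\in[1/6,1/4]$ and the principal component law for $\chi=\chi_{\rm all}\in[1/9,1/4]$.

Choose the slot length, the number of slots and the scale as

$$T=\alpha^{1-5\chi},\qquad n=\lceil\alpha^{4\chi-1}\rceil,\qquad d=c_1\alpha^{2\chi},$$

where $c_1\le1$ is a small constant. If $\theta\le1/4$, this slot length is at least $\alpha^{-\theta}$. If $\theta>1/4$, then $n=1$ and the schedule is static. It is thus admissible in both cases. Also $T\le\alpha^{-\chi}\le L$, and $n\alpha\le2\alpha^{4\chi}\le1/2$ for small $\alpha$.

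Poincaré's inequality on each slot gives

$$\langle x,u\Pi(1-B)x\rangle\le uT^2\|\partial_tx\|^2\le c_1d^2\|\partial_tx\|^2 .$$

By Lemma 1(a),

$$d^2\omega^2\le d^3+\min\{\omega^6,\omega^2\}\lesssim H_z^*H_z+u .$$

For small $c_1$ we conclude that $u\Pi(1-B)\le\frac14(M+u)$. Combining this with (3.5) gives

$$M+u\Pi B=M+u-u(1-\Pi)-u\Pi(1-B)\ge\tfrac14(M+u).$$

Lemma 1(d) now yields

$$\frac1{NL}\operatorname{Tr}_{\mathcal K_\nu}(M+u\Pi B)^{-1}\lesssim\frac1L\sum_\omega\frac1{d+\omega^2}\lesssim d^{-1/2}+\frac1{Ld}\lesssim c_1^{-1}\alpha^{-\chi}.$$

We may therefore take $F=C_1c_1^{-1}\alpha^{-\chi}$, with $C_1$ independent of $c_1$. Then $uTF=C_1c_1^2\alpha$.

For the node law, $u\rho=c_1^3\alpha^{6\chi}\le c_1^3\alpha$. For the principal component law, $u\rho\le2A_1c_1^{9/2}\alpha^{9\chi}\le2A_1c_1^{9/2}\alpha$ for large $N$. So (3.6) holds when $c_1$ is small, and Lemma 4 completes the proof. ∎

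### 3.4. Master curve for $T\to0$

We now prove Theorem 2. The limit $\mathcal C$ exists by Appendix A. Since $\|J\|\le3$ with high probability, dominated convergence gives $\int\operatorname{tr}(H_z^*H_z+\beta)^{-1}d\omega/2\pi\to E_*$.

*Lower bound.* Use (3.2) with $W=(M+\beta)^{-1}$. This gives $G\ge W+W(\beta-Q)W$, and hence

$$E\ge E_*-o(1)+\beta\,[\operatorname{tr}Y-\Lambda(Y)],\qquad Y=\int(H_z^*H_z+\beta)^{-2}\frac{d\omega}{2\pi}.$$

By Lemma 2, the bracket is at least $-o(1)$.

*Cyclic scan.* In slot $l$, read the nodes $lm+1,\dots,lm+m$ modulo $N$. During $l$ consecutive slots, the number of visits to any node differs from $lm/N$ by at most one. The periodic matrix $D(t)=\int_0^t(Q-\sigma^2m/N)\,dt'$ therefore has norm at most $2\sigma^2T$. Integration by parts gives

$$|\langle x,(Q-\sigma^2m/N)x\rangle|\le4\sigma^2T\,\|x\|\,\|\partial_tx\|\le O(T)\,\langle x,(M+\beta)x\rangle .$$

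So $M+Q\ge(1-O(T)-o(1))(M+\beta)$, which proves the upper bound.

*The equation for $\mathcal C$.* Write $H=H_z$, $R=(H^*H+\beta)^{-1}$ and $q=\lim\operatorname{tr}HR$. Then

$$dR=R\,(dJ^{\mathsf T}H+H^*dJ)\,R,\qquad \operatorname{tr}HRH^*\to1-\beta\mathcal C.$$

Apply Gaussian integration by parts to $\operatorname{tr}JR$ and $\operatorname{tr}JRH^*$. Normalised traces have deterministic limits, so this gives

$$z\mathcal C-q=\mathcal C(q+\eta\bar q),\qquad z\bar q-(1-\beta\mathcal C)=\eta\bar q^2-\beta\mathcal C^2 .$$

The first equation is solved by

$$\frac q{\mathcal C}=\frac\lambda{1+(1+\eta)\mathcal C}+\frac{{\rm i}\omega}{1+(1-\eta)\mathcal C}.$$

It also gives $z-\eta\bar q=q(1+\mathcal C)/\mathcal C$. The second equation then becomes $1-\beta\mathcal C(1+\mathcal C)=|q|^2(1+\mathcal C)/\mathcal C$, which is (2.5).

*Critical limit.* For $\beta>0$, $\mathcal C$ is continuous up to $\delta=0$. At $\delta=0$, set $\omega=\beta^{1/6}\bar\omega$ and $\mathcal C=\beta^{-1/3}\bar{\mathcal C}$, where bars now denote rescaled real quantities, and let $\beta\to0$.

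A finite limit point of $\mathcal C$ would satisfy $\mathcal C(1+\mathcal C)=[\mathcal C+1/(1+\eta)]^2$. This has no nonnegative solution for $\eta<1$, so $\mathcal C\to\infty$. Multiplying (2.5) by $\mathcal C^3$ shows that $\bar{\mathcal C}$ tends to the unique positive root of

$$\bar{\mathcal C}^3+\frac{\bar\omega^2}{(1-\eta)^2}\,\bar{\mathcal C}=\mu,\qquad\mu=\frac{1-\eta}{1+\eta}. \tag{3.7}$$

Lemma 1(d) supplies the dominating bound $\bar{\mathcal C}\lesssim(1+\bar\omega^2)^{-1}$. Integrating the master curve (3.7) along the $\bar{\mathcal C}$ axis, we obtain

$$\beta^{1/6}\lim_{\delta\to0}E_*\longrightarrow\frac{1-\eta}\pi\int_0^{\mu^{1/3}}\sqrt{\mu/v-v^2}\,dv .$$

This beta integral equals the constant in (2.6). ∎

Theorem 2 also bears on the second critical region of [1]. There $\sigma\to\infty$, and the dimensionless error $\sigma E$ diverges for $\alpha\le1$. The singular values of $H_z$ are $|\omega|+O(1)$, so $\sigma E_*\to1/(2\sqrt\alpha)$ as $\sigma\to\infty$. If the limit of fast scanning is taken first, this divergence is absent for every $0<\alpha\le1$.

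## 4. Conclusion

We have determined the optimal critical exponent of the inference error as a function of the dwell time, for Gaussian couplings with $-1<\eta<1$ and sensors of fixed gain. The law $\alpha^{-1/4}$ of [1] is optimal as long as sensors move slowly compared with the posterior relaxation time. On shorter timescales, moving single-node sensors at random gives $(T/\alpha)^{1/5}$. Down to $T=\alpha^{1/6}$, knowledge of the couplings improves on this by at most a constant factor. Going further requires sensors that are both dense and adapted to $J$. Random combinations of the leading principal components suffice, and they reach the final limit $\alpha^{-1/9}$.

Several questions remain. We have not decided whether the logarithm at $T=\alpha^{-1/4}$ is necessary, and we have sharp prefactors only in the setting of Theorem 2. Our upper bounds concern reconstruction from the whole record, as in [1], and we have not proved them for causal filtering. Finally, the constants are not uniform as $\eta\to\pm1$, so the crossover to equilibrium dynamics needs a separate analysis.

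## Appendix A. Scaling analysis: slow modes

This appendix proves Lemma 1. We first establish the estimates for the limiting operator and then transfer them to large $N$. Inner products are antilinear in the first argument.

### A.1. The limiting operator

Write $J=\sqrt{(1+\eta)/2}\,X_1+{\rm i}\sqrt{(1-\eta)/2}\,X_2$. Here $X_1$ and $X_2$ are independent Hermitian Gaussian matrices, real and purely imaginary respectively, with off-diagonal variance $1/N$.

We use the theorem of Schultz [16], together with asymptotic freeness. Almost surely, for every noncommutative polynomial, its norm and normalised trace at $(X_1,X_2)$ converge to those at a pair of free standard semicircular elements.

In Voiculescu's representation [17], these elements are $\ell_i+\ell_i^*$. The $\ell_i$ are creation operators on the full Fock space, with $\ell_i^*\ell_j=\delta_{ij}$, and the trace is the vacuum expectation $\tau=\langle\Omega,\cdot\,\Omega\rangle$. The limit of $J$ is therefore $U+V^*$, where

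$$U,V=\sqrt{\tfrac{1+\eta}2}\,\ell_1\pm{\rm i}\sqrt{\tfrac{1-\eta}2}\,\ell_2,\qquad U^*U=V^*V=1,\quad V^*U=\eta .$$

Until section A.4, $H=H_z$, $S_z$, $P_z$ and $X$ refer to this operator.

For $\operatorname{Re}z>1+\eta$, the equation $z=1/g+\eta g$ has a unique root with $|g|<1$, and this root is analytic in $z$. Multiplying out shows that

$$gH=(1-gV^*)(1-gU). \tag{A.1}$$

In particular $H$ is invertible.

Put $\epsilon=1-|g|^2$ and $g=|g|e^{-{\rm i}\varphi}$, where $|\varphi|<\pi/2$. The real and imaginary parts of the equation for $g$ read

$$(1-|g|)(|g|^{-1}-\eta)=\delta+(|g|^{-1}+\eta|g|)(1-\cos\varphi),\qquad\omega=(|g|^{-1}-\eta|g|)\sin\varphi .$$

Since $|g|\asymp1/|z|$ and $1-\cos\varphi\asymp\sin^2\varphi$, we obtain, for $0<\delta\le3$,

$$|g|^2\asymp\frac1{1+\omega^2},\qquad\epsilon\asymp\frac{\delta+\omega^2}{1+\omega^2}. \tag{A.2}$$

### A.2. Two inequalities

For any vector $x$, define

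$$\psi=(1-gU)x,\qquad f=(1-gV^*)\psi=gHx,\qquad h=2\operatorname{Re}\langle\psi,f\rangle .$$

The relations between $U$ and $V$ give three identities:

$$\|\psi-\bar gV\psi\|^2=h-\epsilon\|\psi\|^2,$$

$$2\operatorname{Re}\langle x,\psi\rangle=\|\psi\|^2+\epsilon\|x\|^2,$$

$$\langle gUx,\psi-\bar gV\psi\rangle=(1-\eta\bar g^2)\langle x,\psi\rangle-\|\psi\|^2 .$$

The first shows that $\epsilon\|\psi\|^2\le h$. It also shows that the left side of the third has modulus at most $\|x\|\sqrt h$. Eliminating $\langle x,\psi\rangle$ between the last two identities gives

$$\Big|\,\epsilon\|x\|^2-\|\psi\|^2\operatorname{Re}\frac{1+\eta\bar g^2}{1-\eta\bar g^2}\,\Big|\le\frac2{1-|\eta|}\,\|x\|\sqrt h . \tag{A.3}$$

The real part in (A.3) lies between $(1-|\eta|)/(1+|\eta|)$ and its reciprocal. Thus $\epsilon\|x\|^2\lesssim h/\epsilon+\|x\|\sqrt h$, which implies

$$\epsilon^2\|x\|^2\lesssim h. \tag{A.4}$$

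Using (A.3) in the other direction, together with (A.4), gives $\|\psi\|^2\lesssim\|x\|\sqrt h$. Since $h\le2\|\psi\|\|f\|$, we find

$$\|\psi\|^3\lesssim\|x\|^2\,\|Hx\| . \tag{A.5}$$

Both inequalities hold for $H^*$ as well, with $U$ and $V$ exchanged and $g$ replaced by $\bar g$.

### A.3. The four estimates

(a) The vectors $V^j\Omega$ are orthonormal and $U^*\Omega=0$. Hence (A.1) gives $\tau(S_z)=\|(H^*)^{-1}\Omega\|^2=|g|^2/\epsilon$.

From $\epsilon\|\psi\|^2\le h\le2\|\psi\|\|f\|$ we get $h\le4\|f\|^2/\epsilon$. So (A.4) gives $\|S_z\|\lesssim|g|^2/\epsilon^3$. Both claims now follow from (A.2).

(b) Let $v$ be a unit vector. Applying (A.4) for $H^*$ to $(H^*)^{-1}v$ gives

$$\langle v,S_zv\rangle\lesssim\frac{|g|^2}{\epsilon^2}\,\Psi(z),\qquad\Psi(z)=\operatorname{Re}\langle v,(1-g(z)U)^{-1}v\rangle .$$

The function $\Psi$ is nonnegative, bounded and harmonic on $\operatorname{Re}z\ge\lambda$. By Poisson's formula,

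$$\int\frac{\Psi(\lambda+{\rm i}\omega)}{\pi(1+\omega^2)}\,d\omega=\Psi(\lambda+1)\lesssim1 .$$

On the band that defines $X$ we have $\epsilon\asymp d$. Therefore $\langle v,Xv\rangle\lesssim d^{-2}$.

(c) Suppose that $\|x\|,\|y\|\le1$ and $\|Hx\|,\|H^*y\|\le\sqrt u$. Put $\psi'=(1-\bar gV)y$. By (A.5), both $\|\psi\|$ and $\|\psi'\|$ are $\lesssim u^{1/6}$. Since $\langle y-\psi',x-\psi\rangle=\eta g^2\langle y,x\rangle$, we have

$$(1-\eta g^2)\langle y,x\rangle=\langle\psi',x\rangle+\langle\bar gVy,\psi\rangle .$$

Hence $|\langle y,x\rangle|\lesssim u^{1/6}$.

Write $P=P_z$ and $\tilde P=u(HH^*+u)^{-1}$. For unit vectors $v,v'$, the vectors $x=P^{1/2}v$ and $y=\tilde P^{1/2}v'$ satisfy the assumptions just made. So $\|P^{1/2}\tilde P^{1/2}\|\lesssim u^{1/6}$. Using $HP=\tilde PH$ and $\|\tilde P^{1/2}H\|\le\sqrt u$, we obtain

$$\|PHP\|=\|P\tilde PH\|\lesssim u^{1/6}\,u^{1/2}.$$

The derivative of $P$ with respect to $\operatorname{Re}z$ is $-u^{-1}P(H+H^*)P$. Its norm is therefore $\lesssim u^{-1/3}=1/d$. We choose $\kappa$ so that $\|P_z-P_{z+2\kappa d}\|\le1/8$.

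(d) Let $e_u$ be the spectral projection of $H^*H$ on $[0,u]$. Then $e_uP_ze_u\ge e_u/2$, so (c) gives $e_uP_{z+2\kappa d}\,e_u\ge e_u/4$. By (a),

$$\tau(e_u)\le4\tau(P_{z+2\kappa d})\le4u\,\tau(S_{z+2\kappa d})\lesssim u^{2/3}.$$

This holds for every $u\le1$, and trivially for $u>1$. Consequently

$$\tau\big((H^*H+u)^{-1}\big)=\int_0^\infty\frac{\tau(e_v)}{(v+u)^2}\,dv\lesssim u^{-1/3}=\frac1d .$$

The left side is also at most $\tau(S_z)\lesssim\omega^{-2}$, which proves (d).

### A.4. Return to finite $N$

With high probability $\|J\|\le3$. For $|z|\ge10$, the matrix $H_z$ is then invertible and (a), (c) and (d) are immediate.

On bounded sets of $z$, norm convergence of polynomials implies uniform convergence of the smallest singular value of $H_z$, because this value is 1-Lipschitz in $z$. For fixed $\delta>0$ it is thus bounded away from zero on $\operatorname{Re}z\ge\lambda$. This proves stability.

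It also shows that $S_z$, $P_z$ and $X$ can be approximated in norm by polynomials in $J$ and $J^{\mathsf T}$, uniformly in large $N$ and bounded $z$. The norms and traces in Lemma 1 therefore converge uniformly to their limits. The lemma follows after relaxing the constants, with $1/4$ in place of $1/8$. ∎

## Appendix B. Scaling analysis: random schedules

We prove Lemma 4 by replacing the precision $u\Pi B$ with real sensors, one at a time. The argument is patterned on the barrier method of [18] and its probabilistic form in [19].

Condition on the event that Lemma 1(a) and the trace hypothesis of Lemma 4 hold. For the node law this event is invariant under orthogonal conjugation of $J$. Fix $\nu$. Error terms below may depend on the fixed parameters, but they are uniform in the step $i$.

### B.1. Interpolation

Let $B_lx=T^{-1/2}\int_{\text{slot }l}x\,dt$, so that $B_lB_l^*=1$ and $B=\sum_lB_l^*B_l$. If $k_{la}$ is the vector used by sensor $a$ in slot $l$, put $\phi_{la}=\sigma B_l^*k_{la}$. For $0\le i\le m$, define

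$$G_i=\Big[M+\Big(1-\frac im\Big)u\Pi B+\sum_{a\le i}\sum_{l=1}^n\phi_{la}\phi_{la}^*\Big]^{-1},\qquad F_i=\frac{\mathbb E[\operatorname{Tr}G_i\,|\,J]}{NL}.$$

Then $F_0\le F$ and $\|G_i\|\le\|M^{-1}\|=O(1)$. The Cauchy–Schwarz inequality on each slot gives $Q\ge\sum_{l,a}\phi_{la}\phi_{la}^*$, so $G\le G_m$.

Write $\phi_l=\phi_{l,i+1}$, and let $\Phi$ have these $n$ vectors as columns. We pass from $G_i$ to $G_{i+1}$ in two steps.

First add $\Phi\Phi^*$ to the precision. By Woodbury's identity, this lowers the trace by

$$\operatorname{Tr}\big[(1+\Phi^*G_i\Phi)^{-1}\Phi^*G_i^2\Phi\big].$$

Given $J$ and $G_i$, the new sensor vectors are independent with second moment $\Pi/\rho N$. The off-diagonal entries of $\Phi^*G_i\Phi$ therefore have mean square $O(1/N)$.

Then remove $u\Pi B/m$, which has norm $O(1/N)$ and trace $O(1)$. The first step changed $G_i$ by an operator of bounded rank and norm. By the resolvent identity, the second step thus raises the trace by $(u/m)\operatorname{Tr}\Pi BG_i^2+O(1/N)$. Altogether,

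$$NL(F_{i+1}-F_i)=\mathbb E\Big[\frac um\operatorname{Tr}\Pi BG_i^2-\sum_l\frac{\phi_l^*G_i^2\phi_l}{1+\phi_l^*G_i\phi_l}\,\Big|\,J\Big]+O(N^{-1/2}). \tag{B.1}$$

### B.2. Saturation of a new sensor

We claim that

$$\phi_l^*G_i\phi_l\le\frac{2\sigma^2TF_i}\rho+o(1), \tag{B.2}$$

where probability is taken jointly over $J$ and the sensors.

Put $Y=B_lG_iB_l^*$ and $k=k_{l,i+1}$, so that the left side is $\sigma^2k^{\mathsf T}Yk$. Translation by $T$ commutes with $M$ and $\Pi B$, and permutes the slots cyclically up to a phase. Hence

$$\mathbb E[\operatorname{tr}Y\,|\,J]=\frac1{nN}\,\mathbb E[\operatorname{Tr}BG_i\,|\,J]\le TF_i .$$

Changing one sensor vector changes $G_i$ by an operator of rank at most two and bounded norm. By the Efron–Stein inequality, both $\operatorname{tr}Y$ and $N^{-1}\operatorname{Tr}G_i$ have variance $O(1/N)$ given $J$. In particular $\operatorname{tr}Y\le TF_i+o(1)$.

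For the principal component law, concentration on the sphere gives $k^{\mathsf T}Yk=\rho^{-1}\operatorname{tr}\Pi Y+o(1)$. This proves (B.2) in that case.

For the node law, let $k$ be the $j$th coordinate vector. Delete from $G_i^{-1}$ all the terms $\phi_{l'a}\phi_{l'a}^*$ that read node $j$. This replaces $Y$ by a matrix $Y'\ge Y$. The expected number of deleted terms is at most $nm/N\le1/2$, so $\operatorname{tr}Y'=\operatorname{tr}Y+o(1)$.

Let $Z$ be the set of nodes not read by the remaining terms. It contains $j$ and has at least $N/2$ elements. Given all the sensor vectors, the law of $Y'$ is invariant under rotations of $\mathbb R^Z$, since these preserve the law of $J$ and fix the remaining sensors. Concentration on the sphere of $\mathbb R^Z$ gives

$$Y_{jj}\le Y'_{jj}=\frac1{|Z|}\sum_{j'\in Z}Y'_{j'j'}+o(1)\le2\operatorname{tr}Y+o(1).$$

This proves (B.2) for the node law.

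### B.3. Completion of the proof

Let $p_i(J)$ be the probability, given $J$, that $\phi_l^*G_i\phi_l>\sigma^2T(2F_i+F)/\rho$ for some $l$. By (B.2), $\max_i\mathbb E\,p_i\to0$. Hence $N^{-1}\sum_ip_i=o(1)$.

Suppose that $F_i\le2F$. Outside an event of conditional probability $p_i$, every denominator in (B.1) is at most $1+5\sigma^2TF/\rho$. The numerators are nonnegative and $O(1)$. Averaged over the new sensor, their sum is $(\sigma^2/\rho N)\operatorname{Tr}\Pi BG_i^2$. Therefore

$$NL(F_{i+1}-F_i)\le\Big[\frac um-\frac{\sigma^2}{N(\rho+5\sigma^2TF)}\Big]\,\mathbb E[\operatorname{Tr}\Pi BG_i^2\,|\,J]+O(p_i+N^{-1/2}).$$

By (3.6), the bracket is nonpositive for large $N$. The total contribution of the error terms to the $F_i$ is $O(N^{-1}\sum_ip_i+N^{-1/2})=o(1)$, which is less than $F$ with high probability. Induction then maintains $F_i\le2F$ at every step and gives $F_m\le F+o(1)$.

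By the variance bound of section B.2, the positive part of $(NL)^{-1}\operatorname{Tr}G_m-F$ tends to zero in probability. It is bounded uniformly in $\nu$, because $G_m\le M^{-1}$, so it also tends to zero in mean. Averaging over $\nu$ in (2.3) and using dominated convergence gives $E\le F+o(1)$. ∎
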